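\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example 1 (continued)}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\NR}{\mathcal{NR}}
\newcommand{\nc}{\mathrm{NC}}
\newcommand{\nr}{\mathrm{NR}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

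\title{Generic Identification of Peer Effects in Consideration and
Preferences with Forward-Looking Logit Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Agents in a network revise discrete choices in continuous time. Peers
affect the options they consider, their flow payoffs, or both, and each agent
anticipates how her choice will move the others. Foresight removes the exclusion
restrictions that identify the myopic model. We show that the model is identified
nonetheless. Suppose that taste shocks are logit, there are no switching costs,
the network is strongly connected and is not a single directed cycle, reference
groups have at most $d$ members, and there are at least $2d+7$ agents. Then,
outside a closed null set of parameters and in \emph{every} Markov perfect
equilibrium, continuous-time choice data determine both networks, the
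consideration probabilities, the discount rates, and each flow payoff up to a
constant. Identification is global. It needs no covariates, no normalization of
the default payoff, and no peer who acts through only one channel. The proof uses
Ax's theorem on exponential functions to determine all polynomial restrictions on
equilibrium behavior. With binary choice and an unrestricted shock distribution,
identification fails.
\end{abstract}

\section{Introduction}

A person who adopts a product may change how much her friends like it, and she may
also bring it to their attention. The two channels call for different policies, so
it is useful to tell them apart. Kashaev, Lazzati, and Xiao (2026, henceforth KLX)
show how to do so from a sequence of choices alone. Their agents are myopic. They
respond to what their peers are doing now, and they ignore both what those peers
will do next and their own influence on it.

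Myopia is hard to maintain for firms, platforms, or opinion leaders. A chain that
enters a city knows that it draws its rival's attention to that city. KLX single
out the joint treatment of limited consideration, forward-looking behavior, and
multiple equilibria as an open problem. They also point to the possibility that
agents choose in order to shape what others consider. This paper answers the
identification question for such a model under logit taste shocks.

There are three obstacles. First, a peer who affects only consideration today also
helps to predict the future. Her choice therefore enters the values of the
alternatives, and so do the choices of agents who are not peers at all. Second,
dynamic choice models are underidentified even under full consideration. The usual
remedy is to fix the discount rate and the payoff of one alternative, and to
impose known exclusion restrictions. Here the exclusion restrictions are the
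unknown network. Third, there may be many equilibria, and an argument that
perturbs the myopic model need not reach all of them.

Our main result is Proposition~\ref{p:main}. Assume that the network is strongly
connected and that someone has at least two peers. Assume also that the number of
agents is large enough relative to a known bound $d$ on the size of reference
groups. With unrestricted peer effects, $2d+7$ agents suffice. If only the number
of peers who choose an option matters, $d+O(\log d)$ agents suffice. Then, for
almost all parameters and whichever equilibrium is played, the conditional choice
probabilities (CCPs) and clock rates determine every agent's consideration
probabilities, her discount rate, her flow payoff up to a constant, and both of
her reference groups. The competing explanations that we rule out need not be
generic or close to the truth.

Foresight thus adds information. To recover their whole model, KLX use at least
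two nondefault options, peers who act through a single channel, and a known value
of a consideration or choice probability. We use none of these. Agents outside a
reference group move continuation values without moving consideration, and the
Bellman equation dictates by how much. The price is a parametric shock
distribution, whereas the choice rule in KLX is nonparametric. Some price of this
kind must be paid: with binary choice and an unrestricted distribution, the model
is not even locally identified (Proposition~\ref{p:shocks}).

The model has far more CCPs than parameters, but this count proves nothing.
Equilibrium CCPs form a thin set, on which the extra equations might be redundant.
Our main tool, Proposition~\ref{p:transfer}, deals with this issue. Under the same
assumptions, equilibrium value differences lie in an explicit linear space, and
the resulting choice odds obey no other polynomial restriction. So a rank
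condition that holds at one point of that space, equilibrium or not, holds in all
equilibria of almost all games.

We now turn to related work. The model joins the framework of KLX, which builds on
Blume (1993), Manzini and Mariotti (2014), and Kashaev and Lazzati (2019), with
the continuous-time games of Arcidiacono et al.\ (2016). Blevins (2025) studies
identification of such games under full consideration, and Blevins and Jeong
(2026) study their multiplicity. Abaluck and Adams-Prassl (2021) identify static
consideration models from variation in product characteristics.

Rust (1994), Magnac and Thesmar (2002), and Pesendorfer and Schmidt-Dengler (2008)
establish the underidentification of dynamic models. Abbring and Daljord (2020a)
show that a known exclusion restriction can confine the discount factor to a
finite set, which need not be a point. Komarova et al.\ (2018) study the discount
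factor under linear-in-parameters payoffs. Liu and Lin (2026) identify payoffs
from variation in transitions and rival policies. Kalouptsidi, Scott, and
Souza-Rodrigues (2021) show that payoff normalizations can change counterfactuals.
These papers assume full consideration, so that value differences follow from the
inversion of Hotz and Miller (1993). In our setting that inversion depends on
unknowns. Abbring and Daljord (2020b) warn that genericity in the space of data
can be vacuous for an overidentified model. Our genericity is in the space of
primitives.

On the technical side, the use of tame geometry for generic statements about games
follows Blume and Zame (1994). The use of Ax (1971) to limit overdetermined
systems is familiar from work on unlikely intersections, such as Zilber (2002). We
are not aware of an earlier use of it to identify dynamic games.

Section~\ref{s:model} sets up the model and Section~\ref{s:id} gives the
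identification results. Section~\ref{s:ext} examines two of the assumptions, and
Section~\ref{s:conc} concludes. The Appendix contains the proofs.

\section{The Model}\label{s:model}

\subsection{Network, Consideration Sets, and Preferences}

\noindent\textbf{Network and Choice Configuration} The agents are
$\cA=\{1,\dots,A\}$. The alternatives are $\cY=\{0,1,\dots,Y\}$, where $Y\ge1$ and
$0$ is the default. Put $q=Y+1$. From the viewpoint of Agent $a$, a configuration
is $\by=(v,x)$, where $v$ is her own choice and the \emph{state}
$x\in\cX_a=\cY^{\cA\setminus\{a\}}$ lists the choices of the others. We write
$x_b^v$ for $x$ with the choice of Agent $b$ replaced by $v$.

Agent $a$ has consideration peers $\NC_a$ and preference peers $\NR_a$. These are
subsets of $\cA\setminus\{a\}$ that may overlap, coincide, or be empty. Her peers
are $\cN_a=\NC_a\cup\NR_a$. The numbers of members of the two groups who choose
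$v$ are $\nc_a^v(x)$ and $\nr_a^v(x)$.

\medskip\noindent\textbf{Choice Revision Process} Agent $a$ revises at the rings
of an independent Poisson clock with rate $\lambda_a>0$. She then draws a
consideration set and taste shocks, picks an alternative from the set, and
receives the shock attached to it. The others see only her choice.

\begin{assumption}[Consideration and Shocks]\label{a:shock}
The default is always considered. Each $v\ne0$ is considered with probability
$Q_a(v\mid x)$, independently across alternatives. Taste shocks are i.i.d.\ Type I
extreme value with mean zero and unit scale, and are independent of the
consideration set. All draws are made afresh at each revision.
\end{assumption}

\noindent\textbf{Preferences} Agent $a$ also receives a flow payoff $u_a(v,x)$ and
discounts the future at rate $\rho_a>0$. As in the baseline model of KLX, there is
no switching cost, and consideration does not depend on her own current choice.

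\subsection{Main Assumptions}

The researcher does not know the reference groups. She knows a bound $d\ge1$ on
their size, and she knows which functions are allowed for any given groups.

\begin{assumption}[Specification]\label{a:spec}
Each reference group has at most $d$ members. For each agent and each such pair of
groups, $Q_a(v\mid\cdot)$ belongs to a given linear space of functions of the
choices in $\NC_a$, and $u_a$ belongs to a given linear space $\cU_a$ of functions
of $y_a$ and the choices in $\NR_a$. For all $v\neq0$ and all real functions
$\phi$, these spaces contain $\phi(\nc_a^v)$ and $\one\{y_a=v\}\phi(\nr_a^v)$,
respectively.
\end{assumption}

Let $m$ be the largest number of parameters in $(\rho_a,Q_a,u_a)$ over all agents
and all possible groups. The smallest specification uses only counts and has
$m\le1+2Y(d+1)$. The largest allows every function, including externalities on the
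default payoff, and has $m\le 1+(2Y+1)q^d$.

A \emph{path} is a sequence of agents, each of whom is a peer of the preceding
one.

\begin{assumption}[Network]\label{a:net}
There is a path from every agent to every other agent, and $|\cN_a|\ge2$ for some
$a$.
\end{assumption}

\begin{assumption}[Size]\label{a:size}
$q^{A-d-4}>2m$.
\end{assumption}

Assumption~\ref{a:net} holds in every connected network with reciprocal links and
at least three agents. Its second part excludes only a directed cycle. Since
$2m<q^{d+3}$, Assumption~\ref{a:size} holds in every specification when
$A\ge2d+7$. With binary choice, counts, and $d=10$, it holds when $A\ge20$.

Fix the true groups. Let $\Theta$ be the set of all
$\theta=(\lambda_a,\rho_a,Q_a,u_a)_{a\in\cA}$ that satisfy
Assumption~\ref{a:spec}, with positive rates and $0<Q_a<1$. It is an open subset
of a Euclidean space. We also allow two optional restrictions in the definition of
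$\Theta$: a common discount rate, and $Q_a\equiv1$ for any chosen agents without
consideration peers. A statement holds \emph{generically} if it holds outside a
closed subset of $\Theta$ of Lebesgue measure zero.

\begin{example}
Eleven firms sit on a circle, and each decides whether to offer a product, so
$Y=1$. Both groups of a firm consist of its two neighbors. With $d=2$, the largest
specification has $m=13$, and Assumptions~\ref{a:spec}--\ref{a:size} hold. If the
firms were myopic, a CCP would be the product of two unrestricted functions of the
same two choices. Limited consideration could not be distinguished from full
consideration. \hfill$\square$
\end{example}

\subsection{Equilibrium Behavior}

For $\delta\in\R^Y$ and $Q\in(0,1]^Y$, define the expected gain from a revision,
relative to the default, by
\[
\Psi(\delta,Q)=\sum_{\cC\subseteq\{1,\dots,Y\}}\ \prod_{v\in\cC}Q_v
\prod_{v\notin\cC}(1-Q_v)\ \ln\Big(1+\sum_{v\in\cC}e^{\delta_v}\Big).
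\]
Let $P_b$ be the CCPs of Agent $b$. While Agent $a$ holds $v$, her state has
generator
\[
(L_a^vf)(x)=\sum_{b\ne a}\lambda_b\sum_{v'\in\cY}P_b(v'\mid (v,x))
\big[f(x_b^{v'})-f(x)\big].
\]
Let $V_a$ be her value function and put $\Delta_{a,v}(x)=V_a(v,x)-V_a(0,x)$. Write
$\Delta_a=(\Delta_{a,v})_{v\ne0}$ and
$\psi_a(x)=\Psi(\Delta_a(x),Q_a(\cdot\mid x))$. Optimal behavior is described by
\begin{align}
(\rho_a-L_a^v)V_a(v,\cdot)&=u_a(v,\cdot)+\lambda_a(\psi_a-\Delta_{a,v}),
&&v\in\cY,\label{e:bell}\\
P_a(v\mid x)&=\frac{\partial\Psi}{\partial\delta_v}
\big(\Delta_a(x),Q_a(\cdot\mid x)\big),&&v\ne0.\label{e:ccp}
\end{align}
A (Markov perfect) \emph{equilibrium} is a solution of these equations for all
agents. The dependence of $L_a^v$ on $v$ carries the incentive to influence
others. If $u_a=\rho_a\tilde u_a$ and $\rho_a\to\infty$, then $V_a\to\tilde u_a$,
and we return to myopic logit choice.

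Eliminating $V_a(0,\cdot)$ turns \eqref{e:bell} into
\begin{equation}\label{e:red}
\Delta_a=B_a\psi_a+g_a,
\end{equation}
where, dropping the index $a$ and writing $u_v=u(v,\cdot)$, the $v$-th components
are
\begin{align*}
B^v&=\lambda(\rho+\lambda-L^v)^{-1}(L^v-L^0)(\rho-L^0)^{-1},\\
g^v&=(\rho+\lambda-L^v)^{-1}\big[u_v-u_0+(L^v-L^0)(\rho-L^0)^{-1}u_0\big].
\end{align*}
Let $\cS_a$ be the span of the functions $\cX_a\to\R^Y$ that ignore at least one
coordinate of the state, and let $\cS=\prod_a\cS_a$.

\begin{proposition}\label{p:exist}
Under Assumptions~\ref{a:shock}, \ref{a:spec}, and \ref{a:size}, an equilibrium
exists for every $\theta\in\Theta$. In every equilibrium, all CCPs are positive
and $\Delta=(\Delta_a)_{a\in\cA}\in\cS$.
\end{proposition}

\section{Empirical Content of the Model}\label{s:id}

We first take the clock rates $\lambda$ and the CCPs $P$ of one equilibrium as
known. We then recover them from the data.

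\subsection{Identification of the Model From $P$}

\noindent\textbf{Restrictions on Equilibrium Behavior} Let $w=e^\Delta$, taken
entry by entry, be the choice odds. The CCPs and the coefficients in \eqref{e:red}
are rational functions of $(\theta,w)$. Proposition~\ref{p:exist} says that
$w\in\exp\cS$. As far as polynomials can tell, nothing else is true of an
equilibrium.

\begin{proposition}\label{p:transfer}
Suppose Assumptions~\ref{a:shock}--\ref{a:size} hold. Let $p(\theta,w)$ be a
polynomial that does not vanish identically on $\Theta\times\exp\cS$. Then,
generically, $p(\theta,e^\Delta)\ne0$ in every equilibrium.
\end{proposition}

The proof compares two ranks. Equation~\eqref{e:red} is linear in logarithms of
polynomials in $w$. Ax's theorem bounds the rank of this linear system from above,
and discounting bounds it from below. The two bounds are compatible only if every
polynomial restriction comes from linear restrictions on $\Delta$. A network
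argument then shows that $\cS$ accounts for all the linear restrictions.

\medskip\noindent\textbf{Network} KLX detect peers by first differences of
$\ln P_a$, and preference peers by double differences across two nondefault
options. Under foresight, both tests find links everywhere. Let $\mathbf0$ be the
state in which all others choose the default.

\begin{proposition}\label{p:myopic}
Suppose Assumptions~\ref{a:shock}--\ref{a:size} hold. Generically, in every
equilibrium, the following statements hold for all distinct agents $a,b,c$ and all
$v\ne0$:
\begin{enumerate}
\item[(i)] $\Delta_{a,v}$ takes different values at different states;
\item[(ii)] $P_a(v\mid\mathbf0_b^v)\ne P_a(v\mid\mathbf0)$;
\item[(iii)] $P_a(v\mid(\mathbf0_b^v)_c^{v'})\,P_a(v\mid\mathbf0)\ne
P_a(v\mid\mathbf0_b^v)\,P_a(v\mid\mathbf0_c^{v'})$ for all $v'\notin\{0,v\}$.
\end{enumerate}
\end{proposition}

This holds even if nobody has a preference peer. The wish to steer the attention
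of others, which later feeds back into one's own, is enough to make every agent
look as if her tastes depended on everyone.

\medskip\noindent\textbf{Consideration, Patience, and Payoffs} A \emph{candidate}
for Agent $a$ is a triple $(\rho',Q',u')$ with $\rho'>0$ and $0<Q'\le1$ that
satisfies Assumption~\ref{a:spec} for some pair of groups. Full consideration is
allowed, and Assumption~\ref{a:net} is not imposed. The candidate
\emph{rationalizes} $(\lambda,P)$ if an agent with these primitives and clock rate
$\lambda_a$, facing the observed generators $L_a^v$, has optimal CCPs $P_a$.

\begin{proposition}[Main result]\label{p:main}
Suppose Assumptions~\ref{a:shock}--\ref{a:size} hold. Generically, in every
equilibrium and for every Agent $a$, any candidate that rationalizes $(\lambda,P)$
satisfies
\[
Q'=Q_a,\qquad \rho'=\rho_a,\qquad u'=u_a+\text{constant}.
\]
Moreover, $\NC_a$ and $\NR_a$ are exactly the sets of other agents on whose
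choices $Q'$ and $u'$ depend.
\end{proposition}

The argument runs as follows. If the claim failed, a false candidate could be
chosen analytically on a ball of parameters. Its Bellman equations would be a
second linear system in logarithms. Since the candidate brings at most $m$ new
parameters, Ax's theorem implies that this system adds at most $2q^2m$ to the rank
of the true one. We show that a wrong consideration probability adds at least
$q^{A-d-2}$, and that a wrong discount rate adds at least $q^{A-3}$. Both numbers
are too large by Assumption~\ref{a:size}. Once $Q_a$ and $\rho_a$ are known,
recovering payoffs is a linear problem, and Proposition~\ref{p:transfer} supplies
the rank condition.

\begin{excont}
Let the firms have finite discount rates. For generic parameters, each firm reacts
to all ten others. Still, any one equilibrium reveals the circle, shows that both
neighbors act through both channels, and gives the level of consideration. It also
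reveals how the payoff of an inactive firm varies with the choices of its
neighbors, which has no effect at all on myopic choice. \hfill$\square$
\end{excont}

\begin{rem}
Adding a constant to $u_a$ changes neither behavior nor welfare differences.
Hence Proposition~\ref{p:main} also identifies the set of equilibria, and the
welfare change in each of them, after a given subsidy or a given change in
consideration.
\end{rem}

\subsection{Identification of $P$}

Suppose one equilibrium is played and the researcher records every change of
choice over an infinite horizon. Revisions that leave the choice unchanged need
not be seen.

\begin{proposition}\label{p:data}
Under Assumption~\ref{a:shock}, these data identify $\lambda$ and $P$.
\end{proposition}

\section{Extensions and Their Limits}\label{s:ext}

\subsection{Unknown Shock Distribution}

One may ask whether the shock distribution can be left unrestricted. It cannot,
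for a reason similar to the one in Norets and Tang (2014).

\begin{proposition}\label{p:shocks}
Let $Y=1$ and suppose Assumptions~\ref{a:shock}--\ref{a:size} hold. Generically,
in every equilibrium, every candidate close enough to $(\rho_a,Q_a,u_a)$ as a list
of functions, whatever its groups, rationalizes $(\lambda,P)$ under some
distribution of the shock difference with a smooth positive density.
\end{proposition}

\subsection{Other Networks}

Neither part of Assumption~\ref{a:net} can simply be dropped. If Agent $a$ is
nobody's peer, there is an equilibrium in which the others ignore her. Then
$L_a^v=L_a^0$, and only the differences $u_v-u_0$ enter \eqref{e:red}. The second
part of the assumption is needed because of the following case.

\begin{excont}
Now let $\NC_a=\{a-1\}$ and $\NR_a=\emptyset$. If the other firms have constant
value differences, their CCPs are affine in $\by$. Value iteration then preserves
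affine functions, so Firm $a$ has a constant value difference too. Brouwer's
theorem gives an equilibrium of this form. In it, any other discount rate
satisfies \eqref{e:red} after a shift in $u_a(1,\cdot)$. \hfill$\square$
\end{excont}

\section{Conclusion}\label{s:conc}

With logit shocks, on a large enough strongly connected network that is not a
directed cycle, forward-looking behavior generically reveals who influences whom
and through which channel. It also reveals how patient and how attentive each
agent is. No equilibrium selection rule is needed. The results concern
identification only. We do not describe the exceptional parameters, and we do not
cover switching costs or clock rates restricted to be equal. Estimation remains
open, and Example~1 suggests that it will be difficult when agents are nearly
myopic.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We use two results from the literature. A set is \emph{definable} if it is
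described by a first-order formula built from real polynomials, inequalities, and
the exponential function.

\begin{itemize}
\item[(F1)] A definable subset of $\R^n$ either contains a ball or has a closure
of measure zero. A definable correspondence with nonempty values on a ball has a
real-analytic selection on a smaller ball. See Wilkie (1996), van den Dries and
Miller (1994), and van den Dries (1998).
\item[(F2)] Let $\xi_1,\dots,\xi_r$ be real-analytic on a ball and linearly
independent over $\mathbb Q$ modulo constants. Then the transcendence degree of
$\R(\xi,e^\xi)$ over $\R$ is at least $r$ plus the generic rank of the Jacobian of
$\xi$ (Ax, 1971, Theorem 3).
\end{itemize}

Zariski closures are taken in complex space. The closure of the image of a ball
under a real-analytic map is irreducible and defined over $\R$. Its dimension is
the transcendence degree of the field generated by the components of the map. The
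preimage of a proper subvariety is closed and nowhere dense in the ball. Near a
nonsingular real point, the real points of the closure form a manifold of that
same dimension. A linear subspace is \emph{rational} if it has a basis of rational
vectors.

\begin{lemma}\label{l:ax}
Let $\zeta(\theta)$ be real-analytic on a ball in $\R^n$. Let
$E=\R(\theta,\zeta)$ have transcendence degree $t$ over $\R(\theta)$. Let
$\ell=(\ln f_i(\zeta))_i$, where the $f_i$ are polynomials that are positive along
$\zeta(\theta)$. Let $\cH$ be the smallest rational subspace that contains all
differences of values of $\ell$ on the ball.
\begin{enumerate}
\item[(i)] If $M\ell=g$, where $M$ and $g$ have analytic entries in $E$, then
$\dim M(\theta)\cH\le t$ for all $\theta$.
\item[(ii)] The difference of $\ell$ between any two real points of the Zariski
closure of the image of $\zeta$ at which all $f_i$ are positive lies in $\cH$.
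\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $r=\dim\cH$. Choose $r$ entries $\xi$ of $\ell$ that are coordinates on
$\cH$, so that $\ell=H\xi+\text{constant}$ and the columns of $H$ span $\cH$. By
minimality of $\cH$, these entries are independent over $\mathbb Q$ modulo
constants. Append $k$ coordinates of $\theta$ to $\xi$, with $k$ as small as
possible, to make the Jacobian have rank $n$. The enlarged family is still
independent. Apply (F2) and discard the $k$ new exponentials. This shows that
$\R(\theta,\xi,e^\xi)$ has transcendence degree at least $r+n$. Since
$e^{\xi_i}\in E$, the degree of $E(\xi)$ over $\R(\theta)$ is at least $r$. The
entries of $MH\xi$ lie in $E$, so this degree is at most
$t+r-\operatorname{rank}_E(MH)$. The rank at any point is at most the rank over
$E$.

(ii) For each integer vector $(n_i)$ orthogonal to $\cH$, the product
$\prod_if_i^{n_i}$ is constant on the ball. This identity extends to the closure.
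Take logarithms.
\end{proof}

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(i)] For $Q\in(0,1]^Y$, the gradient of $\Psi(\cdot,Q)$ is an analytic
diffeomorphism from $\R^Y$ onto an open set. With any point, this set contains all
smaller strictly positive vectors.
\item[(ii)] Let $\pi(x)$ be a probability distribution on $\cY$ for each state,
and put $(\pi\cdot\delta)(x)=\sum_{v\ne0}\pi_v(x)\delta_v(x)$. For any $\rho>0$
and any generators $L^v$, the map $\delta\mapsto\delta-B(\pi\cdot\delta)$ is
injective.
\item[(iii)] Say that a function on $\cY^n$ has degree at most $k$ if it is a sum
of functions of at most $k$ coordinates. If such a function is not zero, it is
nonzero at no fewer than $q^{n-k}$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The full menu is considered with positive probability, so the Hessian is
positive definite. The range of the gradient is then the interior of the domain of
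the convex conjugate (Rockafellar, 1970, Theorem 26.5). Let $\Pi$ be the Minkowski
average of the simplices $\operatorname{conv}(\{0\}\cup\{e_v:v\in\cC\})$, weighted
by the probabilities of the sets $\cC$. Here $e_v$ is the $v$-th unit vector.
Since $\Psi$ differs from the support function of $\Pi$ by a bounded amount, that
domain is $\Pi$. Each simplex is closed downward in the nonnegative orthant, and
hence so is $\Pi$.

(ii) Suppose $\delta=B(\pi\cdot\delta)$. Put
$V(0,\cdot)=\lambda(\rho-L^0)^{-1}(\pi\cdot\delta)$ and
$V(v,\cdot)=V(0,\cdot)+\delta_v$. Reversing the derivation of \eqref{e:red} gives
$\rho V=\mathcal LV$, where $\mathcal L$ is the generator of the configuration
when the agent uses $\pi$. Evaluating at a maximum and at a minimum of $V$ gives
$V=0$.

(iii) The cases $n=0$ and $k=0$ are clear. Use induction, slicing along the last
coordinate. If no slice vanishes, add the bounds for the $q$ slices. Otherwise a
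nonzero slice equals the difference of two slices. It then has degree at most
$k-1$ and gives the bound by itself.
\end{proof}

\subsection{Proof of Proposition~\ref{p:exist}}

Fix the CCPs of the others and put $\Lambda=\sum_b\lambda_b$. Adding $\Lambda V_a$
to both sides of \eqref{e:bell} expresses $V_a$ as the fixed point of a sup-norm
contraction with modulus $\Lambda/(\rho_a+\Lambda)$. The best response
\eqref{e:ccp} is therefore unique, positive, and continuous in the CCPs of the
others. Brouwer's theorem gives an equilibrium.

Let $\cS_a^1$ be the scalar version of $\cS_a$. The operator
$L_a^v+\sum_{b\ne a}\lambda_b$ maps every function into $\cS_a^1$, because its
$b$-th term ignores $x_b$. Hence $L_a^v-L_a^0$ maps into $\cS_a^1$, and the
resolvents of $L_a^v$ preserve $\cS_a^1$. Also $u_a(v,\cdot)\in\cS_a^1$, since
$d<A-1$. So the range of $B_a$ lies in $\cS_a$, and $g_a\in\cS_a$. \qed

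\subsection{Proof of Proposition~\ref{p:transfer}}

The set of $\theta$ that have an equilibrium with $p=0$ is definable. By (F1), it
suffices to prove the following lemma.

\begin{lemma}\label{l:dense}
Let $\Delta(\theta)$ be an analytic selection of equilibria on a ball in $\Theta$.
Then the graph of $w(\theta)=e^{\Delta(\theta)}$ has the same Zariski closure as
$\Theta\times\exp\cS$.
\end{lemma}

\begin{proof}
For a function $f$ of the configuration, write
$\nabla_af=(f(v,\cdot)-f(0,\cdot))_{v\ne0}$. Let $I(\Delta)$ list the numbers
$\ln(1+\sum_{v\in\cC}w_{a,v}(x))$ over all $a$, $x$, and nonempty $\cC$. Put
$\ell(\Delta)=(\Delta,I(\Delta))$. Equations~\eqref{e:red} take the form
$M\ell=g$, where $M$ and $g$ are rational in $(\theta,w)$ and
$M(\delta,0)=\delta$. Define $t$ and $\cH$ as in Lemma~\ref{l:ax}, with $\zeta=w$.
Let $W$ be the Zariski closure of the image of $w$. Then $\dim W\ge t$.

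\medskip\noindent\emph{Step 1: the closure of the graph is a product.} Choose
$\theta^0$ such that $w(\theta^0)$ is a nonsingular point of $W$. Write
$\Delta^0=\Delta(\theta^0)$ and $\ell^0=\ell(\Delta^0)$. By Lemma~\ref{l:ax}(ii),
the differential of $\ell$ maps the real tangent space of $W$ into $\cH$. By
\eqref{e:ccp}, its composition with $M(\theta^0,w(\theta^0))$ sends a variation
$\delta$ of $\Delta$ to $(\delta_a-B_a(P_a\cdot\delta_a))_a$. This map is
injective by Lemma~\ref{l:basic}(ii). So Lemma~\ref{l:ax}(i) gives $\dim W\le t$.

The closure of the graph therefore has dimension $\dim\Theta+\dim W$. It is
contained in the irreducible variety $\mathbb C^{\dim\Theta}\times W$, so the two
are equal. On the graph, $g-M\ell^0=M(\ell-\ell^0)\in M\cH$. Since the vanishing
of minors extends to the closure,
\begin{equation}\label{e:rank}
\dim\big(M\cH+\R(g-M\ell^0)\big)\le t
\quad\text{for all $\theta\in\Theta$ and all positive $w\in W$.}
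\end{equation}
We may now vary $\theta$ and $w$ separately.

\medskip\noindent\emph{Step 2: all restrictions are linear in $\Delta$.} Let $\cT$
be the projection of $\cH$ on the $\Delta$ coordinates. It is rational, and
$\cT\subseteq\cS$ by Proposition~\ref{p:exist}. The image of $w$ lies in
$\exp(\Delta^0+\cT)$. Because $\cT$ is rational, the closure of this set is
irreducible of dimension $\dim\cT$. Thus $t\le\dim\cT$.

In \eqref{e:rank}, give all agents the same discount rate $\rho$, set
$u_a=\rho\tilde u_a$ with $\tilde u_a\in\cU_a$, and let $\rho\to\infty$. Then
$B_a\to0$ and $g_a\to\nabla_a\tilde u_a$. It follows that $\dim\cT=t$ and
$(\nabla_a\tilde u_a)_a-\Delta^0\in\cT$. Taking $\tilde u=0$ gives
$\Delta^0\in\cT$. Hence $W$ is the closure of $\exp\cT$. Let $\cT_a$ consist of
the elements of $\cT$ that vanish outside the block of Agent $a$. We have also
shown that
\begin{equation}\label{e:pay}
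\nabla_a\cU_a\subseteq\cT_a.
\end{equation}
In particular, $\cT_a$ contains all constant functions. It remains to prove that
$\cT_a=\cS_a$.

\medskip\noindent\emph{Step 3: two closure rules.} By Lemma~\ref{l:ax}(ii),
differences of $\ell$ over $\cT$ lie in $\cH$. For $\delta\in\cT$, the difference
$\ell(\delta-R\one)-\ell(-R\one)$ tends to $(\delta,0)$ as $R\to\infty$. So
$(\delta,0)\in\cH$, and \eqref{e:rank} forces $M\cH=\cT$ on all of
$\Theta\times\exp\cT$.

Next take $\delta\in\cT_a$. Compare $-R\one$ with the vector that equals $\delta$
in block $a$ and $-R\one$ elsewhere. Subtract the $\Delta$ part of the difference
of $\ell$ and let $R\to\infty$. This shows that $\cH$ contains the vector whose
only nonzero entries are those of $I$ in block $a$, evaluated at $\delta$.
Applying $M$ gives
\[
B_a\Psi(\delta,Q_a)\in\cT_a.
\]
Here $B_a$ may be evaluated at any point of $\Theta\times\exp\cT$, and it involves
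neither $\delta$ nor $Q_a$.

Write $\bar\delta=\sum_v\delta_v$. Let $\cG_a$ be the span of the functions
$e^{\bar\delta}\prod_{v\ne0}\phi_v(\nc_a^v)$, with $\delta\in\cT_a$ and arbitrary
$\phi_v$. This is an algebra of functions on $\cX_a$. It contains the constants,
the consideration counts, and every $\bar\delta$. By \eqref{e:pay}, it also
contains the preference counts.

Replace $\delta_v$ by $\delta_v+\ln s_v$ and expand around $s=0$. Only the full
menu contributes to the coefficient of $s_1\cdots s_Y$. In $\Psi$, and in each
$\partial\Psi/\partial\delta_v$, this coefficient equals
\begin{equation}\label{e:coef}
(-1)^{Y-1}(Y-1)!\;e^{\bar\delta}\prod_{v\neq0}Q_v.
\end{equation}
Hence $B_a\cG_a\subseteq\cT_a$. Let $L$ act on functions of the configuration by
applying $L_a^v$ on the slice $y_a=v$. As $\lambda_a\to0$, we have
$B_a^v/\lambda_a\to(\rho-L_a^v)^{-1}-(\rho-L_a^0)^{-1}$. This gives the first
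rule:
\begin{equation}\label{e:rule1}
\nabla_a(\rho-L)^{-1}f\in\cT_a\qquad\text{for all }f\in\cG_a.
\end{equation}
It holds for all $\rho>0$, all clock rates, and all CCPs $P_b$ generated by
admissible $Q_b$ and by $\Delta_b\in\cT_b$. It also holds for limits of these.

Multiply \eqref{e:rule1} by $\rho^2$, let $\rho\to\infty$, and keep only the clock
of one Agent $b\ne a$. With $\partial_b^vf(x)=f(x_b^v)-f(x_b^0)$, we obtain
$\nabla_a\sum_{v\ne0}P_b(v\mid\cdot)\,\partial_b^vf\in\cT_a$. Applying
\eqref{e:coef} to Agent $b$ gives the second rule:
\begin{equation}\label{e:rule2}
\nabla_a\Big(h\sum_{v\ne0}\partial_b^vf\Big)\in\cT_a
\qquad\text{for all }f\in\cG_a,\ h\in\cG_b.
\end{equation}
Call Agent $a$ \emph{full} if $\cG_a$ separates states. In that case $\cG_a$
contains every function on $\cX_a$.

\medskip\noindent\emph{Step 4: an agent $a$ with at least two peers is full.} Fix
$v\ne0$. Put $z_b=\one\{y_b=v\}$ and $z^T=\prod_{b\in T}z_b$. The function
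$\chi_b=2^{\nc_b^v+\nr_b^v}$ lies in $\cG_b$. It is a combination of the $z^T$,
$T\subseteq\cN_b$, in which every coefficient is positive.

For $b\ne a$, take $Q_b(v\mid\cdot)$ proportional to $2^{\nc_b^v}$. Using
\eqref{e:pay}, choose $\Delta_{b,v}$ so that its logistic transform is
proportional to $2^{\nr_b^v}$, and send the other components of $\Delta_b$ to
$-\infty$. This gives $P_b(v\mid\cdot)=\varepsilon\chi_b$ for any small
$\varepsilon>0$. With $\lambda(T)=\sum_{b\in T\setminus\{a\}}\lambda_b$,
\[
Lz^T=-\lambda(T)z^T+\varepsilon\sum_{b\in T\setminus\{a\}}\lambda_b\chi_b\,
z^{T\setminus\{b\}}.
\]
A \emph{move} of Agent $b\in T\setminus\{a\}$ removes her from $T$ and adds any
subset of $\cN_b$. The coefficient of $\varepsilon^k$ in $(\rho-L)^{-1}\chi_a$ is
a sum over sequences $T_0,\dots,T_k$, where $T_0\subseteq\cN_a$ and $T_{i+1}$
arises from $T_i$ by a move of some $b_i$. Each term is a positive constant, free
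of the rates, times
\begin{equation}\label{e:path}
\frac{z^{T_k}}{\rho+\lambda(T_k)}\prod_{i<k}\frac{\lambda_{b_i}}{\rho+\lambda(T_i)}.
\end{equation}

A shortest path from $a$ back to $a$ contains exactly one peer of $a$. Let $b^*$
be another peer of $a$, and let $c\ne a$ be any agent, possibly $b^*$. Call $b^*$
and $c$ slow, and call the remaining agents other than $a$ fast. Give the fast
agents a common clock rate and send it to infinity. Every term \eqref{e:path} has
a finite limit. Its coefficient tends to zero if $T_k$ contains a fast agent. It
has a positive limit if $T_k$ contains no fast agent and slow agents move only
from sets without fast agents.

There is a sequence of the second kind that ends at $\{a,c\}$. To build it, place
two tokens on peers of $a$. The first must travel along a path to $a$. The second
must travel along a path to $c$ that avoids $a$. A move of an agent advances every
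token she holds.
\begin{itemize}
\item Suppose the first token has a route that avoids $c$. Use it, and use any
route for the second token. Always move a fast agent when one holds a token. Agent
$c$ never has to move.
\item Otherwise $c\ne b^*$, and every path from $b^*$ to $a$ meets $c$. Leave the
second token at $b^*$ while the first follows the shortest path above. Then move
the second token to $c$.
\end{itemize}

So, for some $k$, the limit is a polynomial in $z_a,z_{b^*},z_c$ with nonnegative
coefficients and a positive coefficient on $z_az_c$. By \eqref{e:rule1}, $\cG_a$
contains a function of $(z_{b^*},z_c)$ that is strictly increasing in $z_c$. Take
first $c=b^*$ and then any other $c$. Two states that $\cG_a$ does not separate
must then agree in every $z_c$. Since $v$ was arbitrary, Agent $a$ is full.

\medskip\noindent\emph{Step 5: conclusion.} Suppose $b$ is full and $b\in\cN_a$.
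Let $f$ be the number of agents who choose $1$ in a group of $a$ that contains
$b$. Then $\sum_v\partial_b^vf=1$. By \eqref{e:rule2}, $\cG_a$ contains every
function of the state that ignores $x_b$. It also contains the counts of that
group, so $a$ is full. By Step 4 and Assumption~\ref{a:net}, all agents are full.

Finally, for any $b\ne a$, apply \eqref{e:rule2} with $f=\one\{x_b=1\}$ and
arbitrary $h$. It shows that $\cT_a$ contains every function $\cX_a\to\R^Y$ that
ignores $x_b$. Hence $\cT_a=\cS_a$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:myopic}}

Each statement says that a rational function of $(\theta,w)$ is not zero. By
Proposition~\ref{p:transfer}, one witness in $\Theta\times\exp\cS$ suffices for
each. For (i), let $\Delta_{a,v}$ depend only on one coordinate in which the two
states differ. For (ii) and (iii), take $Q_a$ constant and set the other
components of $\Delta_a$ to zero. Use $\Delta_{a,v}=\one\{x_b=v\}$ for (ii) and
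$\Delta_{a,v}=\one\{x_b=v,\,x_c=v'\}$ for (iii). These functions lie in $\cS_a$
because $A\ge4$. \qed

\subsection{Proof of Proposition~\ref{p:main}}

Fix Agent $a$ and the groups of the candidate. There are finitely many such
choices. We often drop the index $a$. Let $\cU$ be the sum of the true payoff
space, the payoff space of the candidate, and the constants. Then $\dim\cU\le2m$.
We begin with two rank conditions.

\begin{lemma}\label{l:ranks}
Generically, in every equilibrium:
\begin{enumerate}
\item[(i)] for every real $s$, the matrix $s(L^1-L^0)-\big((L^1)^2-(L^0)^2\big)$
has rank at least $q^{A-3}$;
\item[(ii)] if $h:\cX_a\to\R$ and the function $(v,x)\mapsto(\rho-L^v)h(x)$ lies
in $\cU$, then $h$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider $\alpha(L^1-L^0)-\beta((L^1)^2-(L^0)^2)$, with $(\alpha:\beta)$ on
the complex projective line. By elimination theory, the pairs $(L^0,L^1)$ for
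which some such matrix has rank below $q^{A-3}$ form an algebraic set. By
Proposition~\ref{p:transfer}, we need only one point outside this set, and it may
lie on the boundary of $\Theta\times\exp\cS$.

Give two agents $b,c\ne a$ different positive clock rates, and give the remaining
$A-3$ agents other than $a$ rate zero. Let $P_b(1\mid\cdot)$ and $P_c(1\mid\cdot)$
depend only on $y_a$ and differ between $y_a=0$ and $y_a=1$. Let $h$ be any
function of the choices of the remaining agents, and put $f=\one\{x_b=1\}h$. Then
$(L^v)^2f=-\lambda_bL^vf$, and the matrix sends $f$ to $(\alpha+\beta\lambda_b)h$
times a nonzero constant. The same holds for $c$. At least one of
$\alpha+\beta\lambda_b$ and $\alpha+\beta\lambda_c$ is nonzero, so the range
contains every $h$.

(ii) Constants always solve this linear system, so the claim is that some minor is
not zero. Again one witness suffices. Give all agents unit clock rates and full
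consideration. For $b\ne a$, let $P_b$ be uniform when $y_a\ne1$. When $y_a=1$,
let $P_b(v\mid\cdot)=1/q+\gamma_{b,v}$ for $v\ne0$. Here $\gamma_{b,v}$ is a small
arbitrary function of the choices of all agents except $a$, $b$, and one further
agent chosen for $b$. The corresponding $\Delta_b$ lies in $\cS_b$, and
\[
(L^1-L^0)h=\sum_{b\ne a}\sum_{v\ne0}\gamma_{b,v}\,\partial_b^vh.
\]
Fix $\tilde u\in\cU$. The equation for $v=0$ gives
$h=(\rho-L^0)^{-1}\tilde u_0$. This function does not involve $\gamma$. It has
degree at most $d$, because uniform resampling preserves degree. If $h$ is not
constant, some $\partial_b^vh$ is a nonzero function of $A-2$ coordinates with
degree at most $d-1$. By Lemma~\ref{l:basic}(iii), it is nonzero at no fewer than
$q^{A-d-1}$ points. Since $\gamma_{b,v}$ omits just one of these coordinates, the
map $\gamma\mapsto(L^1-L^0)h$ has rank at least $q^{A-d-2}>2m$.

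The equation for $v=1$ thus confines $\gamma$ to an affine set of codimension
greater than $\dim\cU$. The union of these sets over $\tilde u$ is a semialgebraic
set of positive codimension. Any small $\gamma$ outside it is a witness.
\end{proof}

Call a candidate \emph{false} if it violates one of the three equalities in
Proposition~\ref{p:main}. The set of $\theta$ for which a false candidate
rationalizes some equilibrium is definable. Suppose that it contains a ball. By
(F1), on a smaller ball we can select analytically an equilibrium $\Delta$, the
parameters $\theta'$ of a false candidate, and the candidate's value differences
$\Delta'$. They satisfy
\begin{equation}\label{e:rival}
\Delta'=B'\Psi(\Delta',Q')+g',\qquad
\frac{\partial\Psi}{\partial\delta}(\Delta',Q')
=\frac{\partial\Psi}{\partial\delta}(\Delta_a,Q_a),
\end{equation}
where $B'$ and $g'$ use $(\rho',u')$ and the true $\lambda_a$ and $L^v$. We shall
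find a point of the ball at which the candidate is not false.

\medskip\noindent\emph{Step 1: the candidate adds little rank.} Put
$w'=e^{\Delta'}$ and $t=\dim\cS$. Let $Z$ be the Zariski closure of the image of
$(\theta,\theta',w,w')$, and write $\dim Z=\dim\Theta+\tau$. Lemma~\ref{l:dense}
gives $\tau\ge t$.

Choose a point of the ball at which the conclusions of Lemma~\ref{l:ranks} hold,
$Z$ is nonsingular, and the projection of $Z$ on $(\theta,\theta')$ has maximal
rank. From now on, freeze $\theta$, $\theta'$, and all the matrices $B_b$ and $B'$
at their values at this point.

Near this point, the real fiber of the projection is a manifold $F$ of dimension
at least $\tau-m$. The second equation in \eqref{e:rival} is algebraic in the odds
and the parameters, so it holds on $F$. By Lemma~\ref{l:basic}(i), it makes
$\Delta'$ an analytic function of $\Delta_a$. The monomial identities that define
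$\exp\cS$ also hold on $F$. We may therefore view $F$ as a submanifold of $\cS$.
Its codimension $k$ satisfies
\[
0\le k\le m,\qquad \tau\le t+m-k.
\]

For $\Delta\in\cS$ near the chosen point, define
\[
\Phi_b(\Delta_b)=\Delta_b-B_b\Psi(\Delta_b,Q_b)\quad(b\ne a),\qquad
\Phi_a(\Delta_a)=\begin{pmatrix}\Delta_a-B_a\Psi(\Delta_a,Q_a)\\
\Delta'-B'\Psi(\Delta',Q')\end{pmatrix},
\]
and put $\Phi=(\Phi_b)_{b\in\cA}$. Apply Lemma~\ref{l:ax} with
$\zeta=(\theta',w,w')$ to the logarithms of both models. The linear system
consists of \eqref{e:red} for all agents and the first equation in
\eqref{e:rival}. Parts (i) and (ii) of that lemma show that the affine hull of
$\Phi(F)$ has dimension at most $\tau$.

A \emph{line} is a set of $q$ states that differ only in one given coordinate. The
space $\cS$ is spanned by vectors supported on a single line of a single agent.
Choose $k$ of them that span a complement of the tangent space of $F$. Every
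nearby point of $\cS$ then differs from a point of $F$ only at a fixed collection
of at most $kq$ agent--state pairs. Each pair enters $\Phi$ linearly through at
most $2q$ numbers, namely the value differences and $\Psi$ in the two models. So,
on a neighborhood in $\cS$, the affine hull of the image of $\Phi$ has dimension
at most
\[
\tau+2q^2k\le t+2q^2m.
\]

This hull is the product of the hulls for the individual agents. By
Lemma~\ref{l:basic}(ii), each map
$\Delta_b\mapsto\Delta_b-B_b\Psi(\Delta_b,Q_b)$ has an injective differential, so
it accounts for at least $\dim\cS_b$ dimensions. Let $\cK$ be the linear space
parallel to the hull for Agent $a$, and put $\cK_0=\{\eta:(0,\eta)\in\cK\}$. We
conclude that
\begin{equation}\label{e:key}
\dim\cK_0\le2q^2m<q^{A-d-2}.
\end{equation}

The map $\Phi_a$ is analytic on the open set of all $\Delta_a\in\cS_a$ for which
the second equation in \eqref{e:rival} has a solution. Subtracting $R\one$ from
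$\Delta_a$, with $R>0$, lowers every nondefault CCP. By Lemma~\ref{l:basic}(i),
this ray stays in the open set. It eventually enters the convex set on which all
entries of $\Delta_a$ are very negative, and that set is also in the domain. The
domain is therefore connected. Hence all directional derivatives of $\Phi_a$, at
all points of the domain, lie in $\cK$.

\medskip\noindent\emph{Step 2: consideration.} Fix $v\ne0$, put
$\kappa(x)=Q_a(v\mid x)/Q'(v\mid x)$, and suppose $\kappa\not\equiv1$. The
difference $Q_a(v\mid\cdot)-Q'(v\mid\cdot)$ has degree at most $d$. By
Lemma~\ref{l:basic}(iii), $\kappa\ne1$ at no fewer than $q^{A-d-1}$ states.
Partition $\cX_a$ into parallel lines. At least $q^{A-d-2}$ of them contain such a
state. Let $J$ be one of these lines, and let $\kappa^*\ne1$ be a value of
$\kappa$ on it.

At all states, set $w_v=\omega$ for a small $\omega>0$, and set
$w_{v'}=\varepsilon$ for $v'\notin\{0,v\}$. Differentiate $\Phi_a$ in the
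direction $e_v\one_J$, and let $\varepsilon\to0$. The limit can be computed
directly. Near $w=0$, each nondefault CCP is the corresponding odds times a
nonvanishing analytic function. Thus all ratios $w'_{v'}/w_{v'}$ are analytic and
nonvanishing there. At $\varepsilon=0$, and at a given state,
\[
P_v=\frac{Q_v\omega}{1+\omega},\qquad
w_v'=\frac{\kappa\omega}{1+(1-\kappa)\omega},\qquad
\frac{P_{v'}}{w_{v'}}=Q_{v'}(1-P_v).
\]
The last formula holds in both models, so $w'_{v'}/w_{v'}$ does not depend on
$\omega$. At $x\in J$, the limiting derivatives are therefore
\[
d\Delta_a=e_v,\quad d\Psi=P_v,\qquad
d\Delta'=\frac{e_v}{1+(1-\kappa(x))\omega},\quad
d\Psi'=\frac{P_v}{1+(1-\kappa(x))\omega},
\]
where $\Psi'=\Psi(\Delta',Q')$. They vanish outside $J$.

The resulting derivative of $\Phi_a$ is rational in $\omega$ and lies in $\cK$ for
small $\omega>0$. So it lies in $\cK$ for every real $\omega$ at which it is
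defined. Multiply it by $1+(1-\kappa^*)\omega$ and let $\omega\to1/(\kappa^*-1)$.
This value differs from $-1$, so the terms of the true model disappear. At states
with $\kappa(x)=\kappa^*$, we have $P_v\to Q'(v\mid x)$. Hence
\[
\delta^J-B'(\pi\cdot\delta^J)\in\cK_0,\qquad
\delta^J=e_v\one\{x\in J,\ \kappa(x)=\kappa^*\},
\]
where $\pi(x)$ puts probability $Q'(v\mid x)$ on $v$ and the rest on the default.
The vectors $\delta^J$ are nonzero and have disjoint supports. By
Lemma~\ref{l:basic}(ii), $\dim\cK_0\ge q^{A-d-2}$, which contradicts
\eqref{e:key}. So $Q'=Q_a$, and then $\Delta'=\Delta_a$.

\medskip\noindent\emph{Step 3: the discount rate.} Now
$\Phi_a=(\Delta_a-B\Psi,\ \Delta_a-B'\Psi)$ on all of $\cS_a$. Consider the span of
the differences of $(\Delta_a,\Psi(\Delta_a,Q_a))$. Letting $w\to0$ shows that it
contains $(\delta,0)$ for every $\delta\in\cS_a$. It then contains every
$(0,\Psi(\delta,Q_a))$. Taking the first-order term in $w_1$, it contains every
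$(0,Q_a(1\mid\cdot)e^{\delta_1})$. The functions $e^{\delta_1}$ span an algebra
that separates states. So the span is $\cS_a\times\R^{\cX_a}$.

The range of $B$ lies in $\cS_a$, by the proof of Proposition~\ref{p:exist}.
Using the pair $(B\psi,\psi)$, we get $(B-B')\psi\in\cK_0$ for every $\psi$. Put
$D=L^1-L^0$. For the components that belong to alternative $1$, direct
multiplication gives
\begin{multline*}
(\rho+\lambda-L^1)(\rho'+\lambda-L^1)\,(B^1-B'^1)\,(\rho-L^0)(\rho'-L^0)\\
=\lambda(\rho'-\rho)\big[(\rho+\rho'+\lambda)D-\big((L^1)^2-(L^0)^2\big)\big].
\end{multline*}
If $\rho'\ne\rho$, Lemma~\ref{l:ranks}(i) gives
$\dim\cK_0\ge q^{A-3}\ge q^{A-d-2}$. This contradicts \eqref{e:key}, so
$\rho'=\rho$.

\medskip\noindent\emph{Step 4: payoffs and groups.} At the chosen point, the two
models now share $\rho$, $\Delta_a$, and $\psi_a$. Their value functions differ by
a function $h$ of the state alone. Subtracting the two versions of \eqref{e:bell}
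gives $u'_v-u_v=(\rho-L^v)h$ for all $v$. By Lemma~\ref{l:ranks}(ii), $h$ is
constant, and so is $u'-u$. The candidate is not false, which is the desired
contradiction.

By (F1), the three equalities hold generically. Finally, Assumption~\ref{a:spec}
implies that, outside finitely many proper linear subspaces, $Q_a$ depends on
every member of $\NC_a$ and $u_a$ depends on every member of $\NR_a$. \qed

\subsection{Proof of Proposition~\ref{p:data}}

All CCPs are positive, so the chain is irreducible and its path reveals all its
transition rates almost surely. The rate from $(v',x)$ to $(v,x)$ is
$\lambda_aP_a(v\mid x)$ for any $v'\ne v$. These products are thus known for all
$v\in\cY$, and their sum is $\lambda_a$. \qed

\subsection{Proof of Proposition~\ref{p:shocks}}

Let $\xi$ be the shock difference, and put $G(s)=\mathbb E\max\{s+\xi,0\}$.
Equations~\eqref{e:ccp} and \eqref{e:red} hold with $\Psi(s,Q)=QG(s)$. In the true
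model, $G(s)=\ln(1+e^s)$. For a nearby candidate, define
$\Delta'=B'(Q'G(\Delta_a))+g'$, which is close to $\Delta_a$.

The numbers $\Delta_a(x)$ are distinct by Proposition~\ref{p:myopic}(i). We can
therefore perturb $G$ smoothly, on fixed disjoint bounded intervals around them,
to obtain a function $\tilde G$ with
\[
\tilde G(\Delta'(x))=G(\Delta_a(x)),\qquad
\frac{d\tilde G}{ds}(\Delta'(x))=\frac{P_a(1\mid x)}{Q'(1\mid x)}
\qquad\text{for all }x.
\]
The perturbation tends to zero in $C^2$ as the candidate approaches the truth. So
$\tilde G$ has a positive second derivative and the same tails as $G$. It is then
generated by a shock difference $\xi$ for which $-\xi$ has distribution function
$d\tilde G/ds$. Under this distribution, $\Delta'$ solves the candidate's Bellman
equation and produces $P_a$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
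\item Abaluck, J., and A. Adams-Prassl (2021). What do consumers consider before
they choose? Identification from asymmetric demand responses. \emph{Quarterly
Journal of Economics} 136.
\item Abbring, J., and \O. Daljord (2020a). Identifying the discount factor in
dynamic discrete choice models. \emph{Quantitative Economics} 11.
\item Abbring, J., and \O. Daljord (2020b). A comment on ``Estimating dynamic
discrete choice models with hyperbolic discounting'' by Hanming Fang and Yang
Wang. \emph{International Economic Review} 61.
\item Arcidiacono, P., P. Bayer, J. Blevins, and P. Ellickson (2016). Estimation
of dynamic discrete choice models in continuous time with an application to retail
competition. \emph{Review of Economic Studies} 83.
\item Ax, J. (1971). On Schanuel's conjectures. \emph{Annals of Mathematics} 93.
\item Blevins, J. (2025). Identification and estimation of continuous-time dynamic
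discrete choice games. arXiv:2511.02701.
\item Blevins, J., and Y. Jeong (2026). Multiplicity and uniqueness of equilibria
in continuous-time dynamic discrete games. arXiv:2610.33660.
\item Blume, L. (1993). The statistical mechanics of strategic interaction.
\emph{Games and Economic Behavior} 5.
\item Blume, L., and W. Zame (1994). The algebraic geometry of perfect and
sequential equilibrium. \emph{Econometrica} 62.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}.
Cambridge University Press.
\item van den Dries, L., and C. Miller (1994). On the real exponential field with
restricted analytic functions. \emph{Israel Journal of Mathematics} 85.
\item Hotz, V. J., and R. Miller (1993). Conditional choice probabilities and the
estimation of dynamic models. \emph{Review of Economic Studies} 60.
\item Kalouptsidi, M., P. Scott, and E. Souza-Rodrigues (2021). Identification of
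counterfactuals in dynamic discrete choice models. \emph{Quantitative Economics}
12.
\item Kashaev, N., and N. Lazzati (2019). Peer effects in random consideration
sets. arXiv:1904.06742.
\item Kashaev, N., N. Lazzati, and R. Xiao (2026). Peer effects in consideration
and preferences. \emph{Review of Economic Studies}; arXiv:2310.12272.
\item Komarova, T., F. Sanches, D. Silva Junior, and S. Srisuma (2018). Joint
analysis of the discount factor and payoff parameters in dynamic discrete choice
models. \emph{Quantitative Economics} 9.
\item Liu, H., and Z. Lin (2026). What variation identifies payoffs in a dynamic
game? arXiv:2609.14069.
\item Magnac, T., and D. Thesmar (2002). Identifying dynamic discrete decision
processes. \emph{Econometrica} 70.
\item Manzini, P., and M. Mariotti (2014). Stochastic choice and consideration
sets. \emph{Econometrica} 82.
\item Norets, A., and X. Tang (2014). Semiparametric inference in dynamic binary
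choice models. \emph{Review of Economic Studies} 81.
\item Pesendorfer, M., and P. Schmidt-Dengler (2008). Asymptotic least squares
estimators for dynamic games. \emph{Review of Economic Studies} 75.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University
Press.
\item Rust, J. (1994). Structural estimation of Markov decision processes.
\emph{Handbook of Econometrics} 4.
\item Wilkie, A. (1996). Model completeness results for expansions of the ordered
field of real numbers by restricted Pfaffian functions and the exponential
function. \emph{Journal of the American Mathematical Society} 9.
\item Zilber, B. (2002). Exponential sums equations and the Schanuel conjecture.
\emph{Journal of the London Mathematical Society} 65.
\end{list}

\end{document}
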